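# Information Sale on Network beyond the Gaussian Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Do, Han and Li (2024) show that a monopolist selling data on an information-sharing network should serve a maximum independent set when the prior is Gaussian and noisy. This paper determines how far that result extends to other priors. It keeps their scalar state, quadratic loss, independent Gaussian signal errors and seller-preferred equilibrium. The result holds for every sufficiently noisy log-concave prior. Among noisy priors with kurtosis at most $K$, the worst-case factor lost by serving a maximum independent set is $(1+o(1))\sqrt{\ln K/(4\pi)}$ as $K\to\infty$. Over all priors of unit variance, the supremum of profit is the largest number of equal degrees in an induced subnetwork, or a weighted version of this number if quality may differ across buyers. The weighted number is at least $\sqrt n$ on every undirected network of $n$ buyers, and I construct networks on which it is $O(\sqrt n\log n)$.

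## 1 Introduction

Data are often bought to detect unlikely events, such as a default, a fraud or an outbreak. One warning about such an event rarely changes a decision, while several warnings together may. A buyer who hears what his friends have learned may therefore be willing to pay more for a signal of his own.

A Gaussian prior rules this out. In the model of Do, Han and Li (2024), henceforth DHL, every signal sold to a neighbor lowers a buyer's willingness to pay. When the prior is noisy, the seller serves a maximum independent set and earns about one prior variance from each member. Unless the network is a union of disjoint cliques, she also chooses a higher precision than a planner would.

I change the shape of the prior and ask how much of this survives. There are three main results.

First, the loss from DHL's strategy has a sharp bound. The strategy remains optimal for all noisy log-concave priors (Proposition 1). If only the kurtosis is bounded, by a large number $K$, its worst-case loss under a noisy prior is asymptotically a factor $\sqrt{\ln K/(4\pi)}$ (Theorem 1). A two-point prior attains this factor, and letting the seller discriminate in quality does not raise it asymptotically.

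Second, when the shape is unrestricted, a different network statistic replaces the independence number. The supremum of profit, in units of prior variance, is the largest number of buyers who can be made *pivotal* at once (Theorem 2). Whenever this number for a single quality exceeds the independence number, some prior reverses DHL's comparison of precisions (Proposition 2).

Third, I construct networks on which no prior and no assignment of qualities earns more than $6\sqrt n\ln n$ prior variances, for large $n$. With quality discrimination this is best possible up to the logarithm, since the supremum is at least $\sqrt n$ on every network (Theorem 3). With a single quality I prove only a lower bound of order $n^{1/3}$.

### 1.1 Related Literature

The paper draws on three lines of work. The first concerns information and public goods on networks. DHL is the closest paper, and independent sets also describe free riding in Bramoullé and Kranton (2007). Ali, Chen-Zion and Lillethun (2020) note that a seller threatened by resale can split information into complementary pieces. Here she cannot design such pieces, and any complementarity comes from the prior. Collecting payments from pivotal agents is familiar from threshold public goods (Bagnoli and Lipman, 1989).

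The second concerns the value of information, which need not be concave (Radner and Stiglitz, 1984; Keppo, Moscarini and Smith, 2008). I use the properties of Gaussian estimation error established by Guo, Wu, Shamai and Verdú (2011). The abrupt fall of this error under a sparse prior is a known all-or-nothing phenomenon (Reeves, Xu and Zadik, 2019), of which Lemma 3 is a version.

The third concerns repeated degrees. Caro, Shapira and Yuster (2014) construct graphs in which no induced subgraph has more than $3n/\ln n$ equal degrees. Caro and Yuster (2020) study the least $g(k)$ such that every graph with more than $g(k)$ vertices has an induced subgraph with $k$ equal degrees. They prove a polynomial lower bound, whose exponent I recall as $3/2$. Theorem 3 gives $g(k)=\Omega(k^2/\ln^2k)$ and $g(k)=O(k^3)$. Graphs with no large *regular* induced subgraph are constructed by Alon, Krivelevich and Sudakov (2008) and Dyson and McKay (2026). That property does not bound profit, because the seller may also serve buyers who pay almost nothing.

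## 2 Model

The buyers $N=\{1,\dots,n\}$ form an undirected network $G$ with independence number $m=\alpha(G)$. Buyer $i$ has a set $N_i$ of $n_i$ neighbors, with $i\notin N_i$. He chooses an action $a_i$ and receives $-(a_i-\theta)^2$, less any payment. The state is
$$\theta=X/\sqrt{z_0},\qquad X\sim F,\qquad EX=0,\qquad EX^2=1.$$
Thus $1/z_0$ is the prior variance and $F$ is the shape of the prior. The kurtosis of $F$ is $EX^4$. DHL take $F$ to be standard normal.

The seller publicly offers each buyer a precision $z_i\ge0$ at a price $p_i\ge 0$, and the buyers respond simultaneously. A buyer who accepts $z_i>0$ obtains the signal $\theta+Z_i/\sqrt{z_i}$, where the $Z_i$ are standard normal and independent of each other and of $\theta$. Each buyer sees the signals bought by himself and his neighbors, and then acts. Profit is $\sum_ip_i-\gamma\max_iz_i$, with $\gamma>0$.

As in DHL, the seller may choose any contract for which acceptance by all is a Nash equilibrium. A contract is *uniform* if $z_i\in\{0,z\}$ for all $i$, which is DHL's restriction. Its target is $M=\{i:z_i>0\}$, and $m_i=|N_i\cap M|$.

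Let $\Pi(F,G)$ be the maximal profit from uniform contracts and $\Pi^d(F,G)$ the maximal profit from all contracts. Let $\Pi^I(F,G)$ be the maximal profit from uniform contracts with an independent target.

## 3 Analysis

### 3.1 Consumer Behaviors

For a standard normal $Z$ independent of $X$, define
$$v(t)=E\,\mathrm{Var}(X\mid \sqrt t X+Z).$$
By Propositions 7, 9 and 15 of Guo et al. (2011), $v$ is continuous on $[0,\infty)$ with $v(0)=1$, and for $t>0$,
$$v'(t)=-E\big[\mathrm{Var}(X\mid\sqrt tX+Z)^2\big],\qquad v(t)\le\frac1{1+t}.\tag{1}$$

Put $x_i=z_i/z_0$ and $S_i=\sum_{j\in N_i}x_j$. Under any prior, the precision-weighted average of a buyer's signals is a sufficient statistic. His expected loss is therefore $v(S_i+x_i)/z_0$ if he accepts and $v(S_i)/z_0$ if he alone rejects. This gives the following lemma.

**Lemma 1.** *The highest profit from the precisions $z_0x$ is $\big(R(x)-\gamma z_0^2\max_ix_i\big)/z_0$, where*
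$$R(x)=\sum_{i\in N}\big[v(S_i)-v(S_i+x_i)\big].$$

Serving a maximum independent set at DHL's precision $\sqrt{m/\gamma}-z_0$ and using (1), we obtain for every $F$ and every $z_0\le\sqrt{m/\gamma}$,
$$m\big(1-z_0\sqrt{\gamma/m}\big)^2\le z_0\Pi^I(F,G)\le m.\tag{2}$$
So DHL's strategy earns about $m/z_0$ under any noisy prior. To compare it with other strategies I use a weighted form of the Caro–Wei bound (see Alon and Spencer, 2016).

**Lemma 2.** *For every $x\ge0$, $\ \sum_{i:x_i>0}x_i/(S_i+x_i)\le m$.*

The extreme cases come from rare events. For $0<\varepsilon\le1/2$, let $F_\varepsilon$ be the law of $(\xi-\varepsilon)/\sqrt{\varepsilon(1-\varepsilon)}$, where $\xi$ is Bernoulli with mean $\varepsilon$. Its kurtosis is $\frac1\varepsilon+\frac1{1-\varepsilon}-3\le\frac1\varepsilon$. Write $v_\varepsilon$ for its error function, and set
$$d_\varepsilon=\sqrt{2\ln(1/\varepsilon)},\qquad t_\varepsilon=\varepsilon(1-\varepsilon)d_\varepsilon^2.$$

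**Lemma 3.** *For fixed $a\in\mathbb R$, $\ v_\varepsilon\big((1+a/d_\varepsilon)^2t_\varepsilon\big)\to P(Z>a)$ as $\varepsilon\to0$. Hence $v_\varepsilon(st_\varepsilon)$ tends to $1$ for $0\le s<1$ and to $0$ for $s>1$.*

Under such a prior, almost all the value of information arrives as total precision crosses one threshold.

### 3.2 Optimal Contract

DHL's characterization of the target does not require normality.

**Proposition 1.** *There is an absolute constant $c>0$ such that, for every network and every $F$ with a log-concave density:*

*(i) if $z_0<c\sqrt{m/\gamma}$, every optimal uniform contract targets a maximum independent set;*

*(ii) for all $z_0$, $\ \Pi^d(F,G)\le m/z_0$.*

For a general prior, define
$$\Lambda(F)=\sup_G\frac{z_0\Pi(F,G)}{\alpha(G)},\qquad\Lambda^d(F)=\sup_G\frac{z_0\Pi^d(F,G)}{\alpha(G)},\qquad\lambda(F)=\sup_{t>0}\,\big(-tv'(t)\big).$$
By (2), $\Lambda$ and $\Lambda^d$ are the worst-case ratios of optimal profit to $\Pi^I$, up to a factor that tends to one as $z_0\to0$.

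**Theorem 1.** *Fix $z_0,\gamma>0$.*

*(i) For every $F$, $\ \lambda(F)\le\Lambda(F)\le\Lambda^d(F)\le\lambda(F)+1$.*

*(ii) As $K\to\infty$, the supremum of $\Lambda(F)$ over priors with kurtosis at most $K$ is*
$$(1+o(1))\sqrt{\frac{\ln K}{4\pi}},$$
*and the same holds for $\Lambda^d$. The prior $F_{1/K}$ attains this asymptotic value on large complete networks.*

No constant-factor version of DHL's theorem can therefore hold for all priors. A noisier prior does not help, since $z_0\Pi$ is nonincreasing in $z_0$ by Lemma 1. The theorem is also a robustness result: to beat DHL's strategy by a large factor $r$ under a noisy prior, the seller needs kurtosis at least $e^{(4\pi-o(1))r^2}$.

### 3.3 Maximal Profit on a Given Network

I now fix the network and let the shape of the prior vary freely.

**Definition 1.** Given weights $w\in\mathbb R_+^N$ and a threshold $T$, buyer $i$ is *pivotal* if
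$$w(N_i)<T\le w(N_i)+w_i,\qquad\text{where }w(N_i)=\sum_{j\in N_i}w_j.$$
Let $\tau(G)$ be the largest number of pivotal buyers over all $(w,T)$. Let $\rho(G)$ be the largest number when $w\in\{0,1\}^N$.

Equivalently, $\rho(G)$ is the largest number of buyers with a common degree in an induced subnetwork. Clearly $\alpha\le\rho\le\tau$.

**Theorem 2.** *For every network and all $z_0,\gamma>0$,*
$$\sup_F\Pi(F,G)=\frac{\rho(G)}{z_0},\qquad\sup_F\Pi^d(F,G)=\frac{\tau(G)}{z_0}.$$
*Both suprema are approached by $F_\varepsilon$ as $\varepsilon\to0$.*

In DHL's solution, every paying buyer has zero served neighbors. Under a rare-event prior, any common number of served neighbors will do. The seller sets the precision so that this many signals are almost useless and one more is almost conclusive.

**Example 1.** A complete network has $\alpha=1$ and $\rho=\tau=n$. A star with $n\ge3$ has $\alpha=\rho=n-1$ and $\tau=n$: give the center weight $n-1$ and each leaf weight $1$, and take $T=n$.

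### 3.4 Socially Efficient Contract

Among uniform contracts, let $z^o$ be a profit-maximizing precision and $z^*$ a welfare-maximizing one. For a Gaussian prior and small $z_0$, DHL prove that $z^o>z^*$ unless every component of $G$ is complete. The ranking can be reversed by an unbounded factor.

**Proposition 2.** *Suppose $\rho(G)>\alpha(G)$, and fix $\gamma$ and a sufficiently small $\varepsilon$. Under $F_\varepsilon$, $\ z^o/z^*\to0$ as $z_0\to0$.*

The planner wants every buyer far above the threshold. The seller keeps buyers near it, because that is where they pay.

### 3.5 Least Profitable Network

Under a Gaussian prior, a complete network holds the seller to one prior variance. The last result asks how low a single network can hold her under all priors.

**Theorem 3.**

*(i) Every network of $n$ buyers has $\tau(G)\ge\sqrt n$ and $\rho(G)\ge n^{1/3}/15$.*

*(ii) For all large $n$, some network has $\rho(G)\le\tau(G)\le6\sqrt n\ln n$.*

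*(iii) For all large $n$, some network has $\tau(G)\ge n-\lceil\log_2n\rceil$ and $\rho(G)=O(\sqrt n\ln^2n)$.*

Part (iii) measures the force of DHL's single-quality assumption. Under log-concave priors, (2) and Proposition 1 show that the proportional gain from quality discrimination vanishes as $z_0\to0$. Under rare-event priors, discrimination can multiply profit by $\Omega(\sqrt n/\ln^2n)$.

**Remark 1.** Part (i) needs sharing to be reciprocal. If $i$ observed $j$ exactly when $j<i$, the intervals $(w(N_i),w(N_i)+w_i]$ would be disjoint, and at most one buyer could be pivotal.

## 4 Conclusion

Under a noisy prior, serving a maximum independent set is optimal among uniform contracts if the prior is log-concave. It loses at most a factor of about $\sqrt{\ln K/(4\pi)}$ if the kurtosis is at most a large $K$, and this factor cannot be improved. Without a restriction on the tails, maximal profit is governed by the number of pivotal buyers.

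Two limitations remain. For a single quality, the least value of $\rho$ is located only between orders $n^{1/3}$ and $\sqrt n\ln n$. Also, complementary signals can create further equilibria with little trade. The upper bounds on profit hold in every pure equilibrium, but the gains over the independent-set strategy use the one the seller prefers.

## Appendix: Proofs

**Proof of Lemma 2.** Give each buyer with $x_i>0$ an independent exponential clock of rate $x_i$. Those whose clocks ring before all their neighbors' clocks form an independent set. Buyer $i$ belongs to it with probability $x_i/(S_i+x_i)$. Take expectations. ∎

**Proof of Lemma 3.** Observing $\sqrt tX+Z$ is equivalent to observing $\sqrt r\xi+Z$, where $r=t/(\varepsilon(1-\varepsilon))$. Let $q$ be the posterior probability that $\xi=1$. Then
$$\varepsilon(1-\varepsilon)v_\varepsilon(t)=E[q(1-q)]=\varepsilon E[1-q\mid\xi=1],$$
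and Bayes' rule gives
$$v_\varepsilon(t)=E\Big[\big(1-\varepsilon+\varepsilon e^{r/2+\sqrt rZ}\big)^{-1}\Big].\tag{3}$$
If $\sqrt r=d_\varepsilon+a$, then $\varepsilon e^{r/2+\sqrt rZ}=\exp\big(d_\varepsilon(a+Z)+a^2/2+aZ\big)$. The integrand in (3) is at most $2$ and tends almost surely to the indicator of $\{Z<-a\}$. This proves the first claim. The second follows from the monotonicity of $v_\varepsilon$ by letting $a\to\pm\infty$. ∎

**Proof of Proposition 1.** I use two known facts. A density proportional to a log-concave function of $u$ times $e^{-tu^2/2}$ has variance at most $1/t$ (Brascamp and Lieb, 1976). Log-concave laws have kurtosis at most an absolute constant $K_0\ge1$ (Borell, 1974).

The first fact applies to every posterior of $X$, so (1) gives $-v'(t)\le v(t)/t$. Hence $tv(t)$ is nondecreasing, and for $x_i>0$,
$$v(S_i)-v(S_i+x_i)\le v(S_i)\frac{x_i}{S_i+x_i}.\tag{4}$$
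Part (ii) now follows from Lemma 2.

For (i), consider a uniform contract with $z=tz_0>0$. For $i\in M$, let
$$b_i=(m_i+1)\big[v(m_it)-v((m_i+1)t)\big].$$
Then $R=\sum_{i\in M}b_i/(m_i+1)$, and $\sum_{i\in M}1/(m_i+1)\le m$ by Lemma 2.

If $m_i=0$, then $b_i=1-v(t)$. Suppose $m_i\ge1$. By (1) and Jensen's inequality, $-v'\le K_0$. Together with (4), this gives
$$b_i\le\min\Big\{\frac1{1+m_it},\,2K_0m_it\Big\}\le\beta:=\frac{4K_0}{4K_0+1},$$
as one sees by comparing $m_it$ with $1/(4K_0)$.

Take $c=1-\sqrt\beta$, so that $z_0\Pi^I>\beta m$ by (2). If $1-v(t)\le\beta$, then $R\le\beta m$ and the contract is not optimal. If $1-v(t)>\beta$, then $R\le m(1-v(t))$, with equality exactly when $M$ is a maximum independent set. ∎

**Proof of Theorem 1.** *Part (i).* Serve a complete network with $x_i=t/n$. As $n\to\infty$, the cost vanishes and
$$R=n\big[v(t-t/n)-v(t)\big]\to-tv'(t).$$
Thus $\Lambda\ge\lambda$. For the upper bound, assume $\lambda<\infty$ and let $r_i=v(S_i)-v(S_i+x_i)$. We have $r_i\le1$, and $r_iS_i\le\lambda x_i$ by the definition of $\lambda$. So $r_i(S_i+x_i)\le(\lambda+1)x_i$, and Lemma 2 gives $R\le(\lambda+1)m$.

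*Part (ii), lower bound.* By (i), it suffices to estimate $\lambda$. Let $\varepsilon=1/K$ and $a>0$. Then
$$v_\varepsilon(t_\varepsilon)-v_\varepsilon\big((1+a/d_\varepsilon)^2t_\varepsilon\big)\le2\lambda(F_\varepsilon)\ln(1+a/d_\varepsilon)\le\frac{2a\lambda(F_\varepsilon)}{d_\varepsilon}.$$
By Lemma 3, the left side tends to $P(0<Z\le a)$ as $K\to\infty$. Letting $a\to0$ afterwards yields
$$\lambda(F_\varepsilon)\ge(1-o(1))\frac{d_\varepsilon}{2\sqrt{2\pi}}=(1-o(1))\sqrt{\frac{\ln K}{4\pi}}.$$

*Part (ii), upper bound.* Suppose $EX^4\le K$. Put $U=\sqrt tX$, $Y=U+Z$ and $A=\mathrm{Var}(U\mid Y)$, so that $-tv'(t)=E[A^2]/t$.

Jensen's inequality gives $E[A^2]\le EU^4\le Kt^2$. Since $A=\mathrm{Var}(Z\mid Y)$, it also gives $E[A^2]\le3$, whatever the law of $U$. Hence $-tv'(t)\le3$ unless $1/K<t<1$, which I now assume.

Let $B$ be the event $|U|>1$, so $P(B)\le t<1$. If $P(B)=0$, then $A\le1$ and $E[A^2]\le t$, and we are done. Otherwise let $q(y)=P(B\mid Y=y)$. Let $\mu_1(y)$ and $A_1(y)$ be the mean and variance of $U$ given $Y=y$ and $B$. Define $\mu_0$ and $A_0$ likewise for the complement of $B$, and put $\Delta=\mu_1-\mu_0$. The law of total variance gives
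$$A=qA_1+(1-q)A_0+W,\qquad W=q(1-q)\Delta^2.$$
Applying the bound $E[A^2]\le3$ to the law of $U$ given $B$, we get $E[(qA_1)^2]\le E[qA_1^2]\le3t$. Since $A_0\le1$, we also have $E[((1-q)A_0)^2]\le EA\le t$. By Minkowski's inequality,
$$\sqrt{E[A^2]}\le\sqrt{E[W^2]}+3\sqrt t.\tag{5}$$

Fix $\delta\in(0,1/2)$ and set $d=(1+2\delta)\sqrt{2\ln(1/t)}$. Below, $C_\delta$ denotes constants depending only on $\delta$. Note that $|\mu_0|\le1$. So when $|\mu_1|>1/\delta$, $\Delta$ has the sign of $\mu_1$ and $|\Delta|\le(1+\delta)|\mu_1|$. Split $E[W^2]$ over four regions of $y$.

(a) *$|\mu_1|\le1/\delta$.* Here $W^2\le C_\delta q$, so the contribution is at most $C_\delta t$.

(b) *$|\mu_1|>\max\{d,1/\delta\}$ and $|y-\mu_1|>\delta|\mu_1|$.* Here $W^2\le C_\delta q\,(y-\mu_1)^4$. Since $y-\mu_1=E[Z\mid Y=y,B]$, Jensen's inequality bounds the contribution by $3C_\delta t$.

(c) *$|\mu_1|>\max\{d,1/\delta\}$ and $|y-\mu_1|\le\delta|\mu_1|$.* Here $|y|>(1-\delta)d$ and $W^2\le C_\delta(1-q)y^4$. Outside $B$ we have $|Y|\le|Z|+1$, so the contribution is at most
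$$C_\delta E\big[(|Z|+1)^4;\ |Z|+1>(1-\delta)d\big].$$
Let $\sigma=((1-\delta)(1+2\delta))^{-2}<1$. Then $E[(|Z|+1)^4e^{\sigma(|Z|+1)^2/2}]$ is finite. The contribution is therefore at most $C_\delta e^{-\sigma(1-\delta)^2d^2/2}=C_\delta t$.

(d) *$1/\delta<|\mu_1|\le d$.* Differentiating Bayes' rule gives $\mu_1'=A_1\ge0$ and $q'=q(1-q)\Delta$. So $I=\{y:1/\delta<\mu_1\le d\}$ is an interval on which $q$ increases. Let $f$ and $\varphi$ be the densities of $Y$ and $Z$. On $I$ we have $0<\mu_1\le E[\max\{U,0\}\mid Y=y,B]$, and hence
$$fq\mu_1^2\le E\big[U^2\varphi(y-U);\,U>0\big]\le\frac{E[U^2;U>0]}{\sqrt{2\pi}}.$$
Since $fW^2=fq\Delta^3(1-q)q'$ and $\int_I(1-q)q'\,dy\le1/2$, it follows that
$$\int_IfW^2\,dy\le(1+\delta)^3\frac{d}{2\sqrt{2\pi}}\,E[U^2;U>0].$$
By reflection, the same bound with $U<0$ holds on $\{-d\le\mu_1<-1/\delta\}$.

Adding the regions and using $EU^2=t>1/K$, we find
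$$\frac{E[W^2]}t\le(1+\delta)^3(1+2\delta)\sqrt{\frac{\ln K}{4\pi}}+C_\delta.$$
Substitute into (5), let $K\to\infty$, and then let $\delta\to0$. ∎

**Proof of Theorem 2.** Fix $F$ and $x$. For $u\in(0,1)$, let
$$P_u=\{i:v(S_i+x_i)<u\le v(S_i)\},$$
so that $R(x)=\int_0^1|P_u|\,du$. Since $v$ is nonincreasing, $S_i<S_j+x_j$ for all $i,j\in P_u$. Every member of $P_u$ is therefore pivotal for the weights $x$ and the threshold $\min_{j\in P_u}(S_j+x_j)$. Thus $R(x)\le\tau(G)$. If the contract is uniform, rescaling the weights gives $R(x)\le\rho(G)$.

Conversely, take $(w,T)$ attaining $\tau(G)$ or $\rho(G)$. Lower $T$ slightly, so that both inequalities in Definition 1 are strict for these pivotal buyers. Under $F_\varepsilon$, set $x=t_\varepsilon w/T$. By Lemma 3, each of their terms in $R(x)$ tends to $1$. The other terms are nonnegative, and the cost vanishes because $t_\varepsilon\to0$. ∎

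**Proof of Proposition 2.** By the preceding proof, for small $\varepsilon$ some uniform $x$ has $R(x)>m+1/2$. For small $z_0$, an optimal contract must then also have $R>m+1/2$.

Let $t^o=z^o/z_0$. The targeted buyers with $m_i=0$ are independent and contribute at most $m$ to $R$. Every other buyer contributes at most $v_\varepsilon(t^o)\le1/t^o$. Hence $t^o<2n$.

The planner serves everyone, and $t^*=z^*/z_0$ minimizes
$$\sum_iv_\varepsilon((n_i+1)t)+\gamma z_0^2t.$$
The choice $t=1/z_0$ shows that the minimum tends to $0$, so $v_\varepsilon(nt^*)\to0$. By (3), $v_\varepsilon$ is strictly positive. It is also nonincreasing, so $t^*\to\infty$. ∎

The lower bounds in Theorem 3 need one more lemma. Its proof combines the linking argument of the saddle point theorem (Rabinowitz, 1986) with the variation of a parameter, in the spirit of Struwe (1988). Let $H$ be the adjacency matrix of $G$ with every diagonal entry set to $1/2$, and write $|w|=\sum_iw_i$.

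**Lemma 4.** *For every $\eta>0$ there are $D\in\mathbb R$ and $w\in[0,1]^N$ with $|w|\ge\sqrt{n\eta}-\eta/2$ such that $w_i=1$ whenever $(Hw)_i\in(D,D+\eta)$, and $w_i=0$ whenever $(Hw)_i\notin[D,D+\eta]$.*

**Proof of Lemma 4.** The matrix $H$ is symmetric. It is invertible because $2H$ is the identity modulo $2$. Let $E^+$ and $E^-$ be the spans of its eigenvectors with positive and negative eigenvalues.

Take a smooth $\psi:\mathbb R\to[0,1]$ that vanishes outside $(0,\eta)$. Put $\Psi(s)=\int_{-\infty}^s\psi$ and $a=\Psi(\eta)$. For $w\in\mathbb R^N$, define
$$J_D(w)=\tfrac12w^\top Hw-\sum_i\Psi\big((Hw)_i-D\big).$$
Then $J_D\le0$ on $E^-$ and $J_D\ge-na$ on $E^+$. Since $H$ is symmetric and invertible, $w$ is a critical point of $J_D$ exactly when
$$w_i=\psi\big((Hw)_i-D\big)\quad\text{for all }i.\tag{6}$$
The solutions $(w,D)$ of (6) with $-\eta\le D\le n$ form a compact set containing $(0,0)$. Let $Q\in[0,n]$ be the maximum of $|w|$ on this set. I claim that
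$$Q(Q+\eta)\ge na.\tag{7}$$

Every such solution has $0\le(Hw)_i\le Q$. So at $D=-\eta$ the only critical point is $w=0$, with value $-na$. At $D=Q$ the only critical point is again $w=0$, with value $0$.

Consider the bounded smooth vector field $V_D=-\nabla J_D/\sqrt{1+\|\nabla J_D\|^2}$. Along its flow, $J_D$ falls at the rate $e_D=\|\nabla J_D\|^2/\sqrt{1+\|\nabla J_D\|^2}$. This rate tends to infinity with $\|w\|$, uniformly in $D$. It is therefore bounded away from zero on any closed subset of $\mathbb R^N\times[-\eta,Q]$ that contains no solution of (6).

Suppose (7) fails. Choose $\delta>0$ with $(Q+\delta)(Q+\eta)+2\delta\le na$, and move the points of $E^-$ in three stages.

1. Follow $V_{-\eta}$. The set $\{J_{-\eta}\ge-na+\delta\}$ has no critical point. After a common finite time, all the moved points satisfy $J_{-\eta}\le-na+\delta$.

2. Raise $D$ from $-\eta$ to $Q$. The derivative $\partial_DJ_D=\sum_i\psi((Hw)_i-D)$ is at most $n$ everywhere, and at most $Q$ at critical points. So there is $e_0>0$ with $e_D\ge e_0$ wherever $\partial_DJ_D\ge Q+\delta$. Move the points by $dw/dD=(n/e_0)V_D(w)$. The total derivative of $J_D$ is $\partial_DJ_D-ne_D/e_0\le Q+\delta$. At the end, all the points satisfy $J_Q\le-\delta$.

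3. Follow $V_Q$. The set $\{J_Q\le-\delta\}$ has no critical point. After a common finite time, all the points satisfy $J_Q<-na$.

The result is a continuous map $h:E^-\to\mathbb R^N$ whose image misses $E^+$, with $\|h(u)-u\|$ bounded by some $r$. Let $P$ be the orthogonal projection onto $E^-$. The map $u\mapsto P(u-h(u))$ sends the ball of radius $r$ in $E^-$ into itself, so it has a fixed point by Brouwer's theorem. At that point $Ph(u)=0$, which means $h(u)\in E^+$. This contradiction proves (7).

By (7), $Q\ge\sqrt{na}-\eta/2$. Now take functions $\psi_k$ equal to $1$ on $[1/k,\eta-1/k]$, and for each $k$ a solution of (6) attaining the corresponding $Q$. Since $a\to\eta$, any limit point of these solutions has the stated properties. ∎

**Proof of Theorem 3.** *Part (i), the bound on $\tau$.* Apply Lemma 4 with $\eta=1$, and let $y=Hw$. Buyer $i$ is pivotal exactly when
$$y_i-w_i/2<T\le y_i+w_i/2.$$
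If $w_i>0$, then either $y_i\in\{D,D+1\}$, or $w_i=1$ and $D<y_i<D+1$. In both cases $i$ is pivotal for $T=D$ or for $T=D+1$. Hence $\tau(G)\ge|w|/2\ge\sqrt n/4$.

The standard product trick removes the constant. Form $G[G']$ by replacing each buyer of $G$ with a copy of $G'$, and linking two copies completely when the original buyers are linked. Given weights on $G[G']$, let $W_i$ be the total weight of copy $i$. If member $j$ of copy $i$ is pivotal at $T$, then $i$ is pivotal in $G$ for $(W,T)$. Moreover, $j$ is pivotal within his copy at the threshold $T-W(N_i)$. Thus $\tau(G[G'])\le\tau(G)\tau(G')$.

Applying the previous bound to the $k$-fold product of $G$ gives $\tau(G)^k\ge n^{k/2}/4$ for every $k$. So $\tau(G)\ge\sqrt n$.

*Part (i), the bound on $\rho$.* Apply Lemma 4 with $\eta=n^{1/3}$, so that $Q:=|w|\ge n^{2/3}/2$. Put each buyer $i$ in $M$ independently with probability $w_i$. If $w_i>0$, then $m_i$ has mean in $[D-1/2,D+\eta]$ and variance at most $Q$. It is also independent of the event $i\in M$.

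By Chebyshev's inequality, the expected number of $i\in M$ with
$$D-\tfrac12-2\sqrt Q\le m_i\le D+\eta+2\sqrt Q$$
is at least $3Q/4$. This range contains at most $\eta+3/2+4\sqrt Q$ integers. Therefore
$$\rho(G)\ge\frac{3Q/4}{\eta+3/2+4\sqrt Q}\ge\frac{3/8}{5/2+2\sqrt2}\,n^{1/3}\ge\frac{n^{1/3}}{15},$$
where the middle step uses that the first fraction increases in $Q$.

*Part (ii).* Let $b=\lceil\sqrt n/\ln n\rceil$, and divide the buyers into $\lceil n/b\rceil$ groups of size at most $b$. Rank the members of each group $1,2,\dots$, and write $(u,r)$ for the member of group $u$ with rank $r$. For each unordered pair of groups, draw $c_{uu'}$ independently and uniformly from $\{1,\dots,2b\}$. Link $(u,r)$ and $(u',r')$ exactly when
$$u\ne u'\quad\text{and}\quad r+r'>c_{uu'}.$$
Within a group, the neighborhoods are nested and grow with rank.

For $1\le\ell<b$, consider sets of buyers from distinct groups, all with rank at most $b-\ell$. Call such a set *$\ell$-free* if no two of its members satisfy
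$$r+r'\le c_{uu'}<r+r'+\ell.\tag{8}$$
The pairs satisfy (8) independently, each with probability $\ell/(2b)$. So a given set of size $s$ is $\ell$-free with probability at most $\exp(-\ell s(s-1)/(4b))$.

For $s=\lceil1+8b\ln n/\ell\rceil$, this probability is at most $n^{-2s}$, and there are at most $n^s$ sets. A union bound over $\ell$ gives total probability at most $b/n^2<1$. We may therefore fix a network in which, for every $\ell$, each $\ell$-free set has at most $1+8b\ln n/\ell$ members.

Now take any $(w,T)$. In each group $u$ with a pivotal member, let $r_u$ and $r_u+\ell_u$ be the lowest and highest pivotal ranks. I claim that $\{(u,r_u):\ell_u\ge\ell\}$ is $\ell$-free.

Suppose instead that two of its members, $i=(u,r_u)$ and $j=(u',r_{u'})$, satisfy (8). Then $j$ is not a neighbor of $i$, but is a neighbor of $i^+=(u,r_u+\ell_u)$. Both $i$ and $i^+$ are pivotal, and $N_i\subseteq N_{i^+}$. Hence
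$$w(N_i)+w_j\le w(N_{i^+})<T\le w(N_i)+w_i,$$
so $w_j<w_i$. Condition (8) is symmetric, so also $w_i<w_j$. This contradiction proves the claim.

The number of pivotal buyers is therefore at most
$$\sum_u(1+\ell_u)\le\Big\lceil\frac nb\Big\rceil+\sum_{\ell=1}^{b-1}\Big(1+\frac{8b\ln n}\ell\Big)=(5+o(1))\sqrt n\ln n.$$

*Part (iii).* Let $k=\lceil\log_2n\rceil$, and let $G_0$ be the network from (ii) on $n-k$ buyers, with degrees $n_i$. Add $k$ new buyers labeled $0,\dots,k-1$. Link new buyer $j$ to old buyer $i$ when $2^j$ appears in the binary expansion of $n-1-n_i$.

Give each old buyer weight $1$ and new buyer $j$ weight $2^j$. Every old buyer then has $w(N_i)=n-1$ and is pivotal at $T=n$. So $\tau(G)\ge n-k$.

In any target, old buyers with a common degree have at most $k+1$ different numbers of old targeted neighbors. Hence
$$\rho(G)\le(k+1)\rho(G_0)+k=O(\sqrt n\ln^2n).\qquad∎$$
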